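\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SX}{\mathcal{S}_X}
\newcommand{\IX}{\mathcal{I}_X}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\SDR}{S\textsuperscript{2}D\textsuperscript{2}R}

\title{Optimal Non-asymptotic Rates for Distance-based Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

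\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the uniform concentration inequality for projected \textit{distance covariance} (dCov) on which the \SDR{} method of Ni, Yu, Ko and Huo rests. For $N$ bounded observations in dimension $p$, their error bound is of order $N^{-1/2}$ in every direction. We show that, in all directions simultaneously, the error is at most of order $\min\{\sqrt{\rho\eps}+\eps,N^{-1/2}\}$, where $\rho$ is the squared dCov of the direction and $\eps=\sqrt{\min(p,N)}/N$. This rate is minimax optimal for all $N$, all $p$, and every level $\rho\geq\eps$. The new bound adapts to the covariance spectrum and extends to unbounded data. We also construct an estimate that recovers the unknown dimension of the target subspace and has error $O(\sqrt{\eps/\lambda})$, where $\lambda$ is the weakest signal in that subspace. No smoothness or eigengap is assumed. A matching lower bound holds when $p\geq\log N$ and $\lambda$ is at most of order $\min(p,N)^{-1/2}$.
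\end{abstract}

\section{Introduction}

This paper studies the finite-sample accuracy of dimension reduction by \textit{distance covariance} (dCov, \cite{SRB}). Let $X\in\R^p$ and $Y\in\R^q$ be random vectors. For $u\in\R^p$, write $\rho(u)=\mathcal V^2(u^TX,Y)$, and let $\Omega(u)$ be its unbiased estimate from $N$ observations. Ni, Yu, Ko and Huo \cite{NYKH} introduced \textit{Sequential and Simultaneous Distance-based Dimension Reduction} (\SDR). It optimizes $\Omega$ one direction at a time in order to estimate the \textit{target subspace} $\SX$, the orthogonal complement of $\{u:\rho(u)=0\}$.

Their analysis is based on the following inequality \cite[Theorem 3.3]{NYKH}. If $\|X\|,\|Y\|\leq b$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:old}
\sup_{\|u\|=1}|\Omega(u)-\rho(u)|\leq \frac{C_1b\sqrt{\E\|X\|^2}+C_2b^2\sqrt x}{\sqrt N}.
\end{equation}
This bound is the same in every direction. Dimension reduction, however, depends on the directions in which $\rho$ is zero or small, and there \eqref{eq:old} is far from sharp. We prove that the error in direction $u$ is also at most of order
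\begin{equation}\label{eq:new}
\sqrt{\rho(u)\eps}+\eps,\qquad \eps=\frac{b^2(\sqrt{p\wedge N}+x)}{N},
\end{equation}
for all $u$ at once, and that the smaller of the two bounds is the minimax rate. We then derive error bounds for estimates of $\SX$ itself.

\subsection{Existing Uniform Concentration Inequalities}

In one fixed direction with $\rho(u)=0$, empirical dCov is known to be of order $1/N$ \cite{SRB}. The question is the cost of searching over directions. Inequality \eqref{eq:old} is deduced from a general result of Maurer and Pontil \cite{MP}, which does not use this degeneracy. Ni and Huo \cite{NH} extended the approach to kernel two-sample statistics and general classes of transformations. Their dCov bound again assumes bounded data and is of order $N^{-1/2}$ for linear projections. To our knowledge, \cite{NYKH,NH} are the closest earlier results.

Related bounds exist for max-sliced distances. Boedihardjo \cite{Boe} obtained a dimension-free $N^{-1/2}$ rate for the max-sliced $1$-Wasserstein distance. Arguments based on the VC dimension of half-spaces, as in \cite{DT}, control projected distribution functions at rate $\sqrt{p\log N/N}$. For a squared distance this gives $p\log N/N$, whereas \eqref{eq:new} gives $\sqrt p/N$.

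Our proofs use several established ideas. These are the Hilbert space representation of dCov \cite{Lyo}, the control of degenerate processes through Rademacher chaos \cite{CLV,SFG}, generic chaining on ellipsoids \cite{Tal}, and the PAC-Bayesian method of Gaussian perturbation \cite{CG}.

\subsection{Existing Guarantees for Subspace Estimation}

Sheng and Yin \cite{SY13,SY16} proved root-$N$ consistency of dCov-based estimates under regularity conditions, with $p$ fixed and the dimension of the subspace known. For \SDR, Theorems 3.5 and 3.6 of \cite{NYKH} give consistency when the estimated dimension is correct. The non-asymptotic results in Section 3.2 of that paper separate directions in $\SX$ from directions in $\SX^\perp$. They do not bound the distance from the output to $\SX$.

Minimax rates are known for sliced inverse regression \cite{LLHL,HTL}. There the signal is an eigenvalue of $\operatorname{Cov}(\E[X\mid Y])$, which can vanish even when $Y$ depends on $X$.

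\subsection{Summary of Main Contributions}

\begin{enumerate}
\item We prove \eqref{eq:new} in a form that adapts to the covariance spectrum, together with a version under moment conditions only (Theorem \ref{thm:main}). For fixed $p$, the smallest signal that can be separated from zero drops from order $N^{-1/2}$ to order $N^{-1}$ (Corollary \ref{cor:sep}).
\item We prove a uniform sample version of the fact that independent noise cannot increase dCov (Theorem \ref{thm:contract}).
\item We give an estimate that recovers $\dim(\SX)$ exactly, with an error bound that does not involve this dimension (Theorem \ref{thm:adm}). We also obtain a root-$N$ error bound for the original forward selection (Theorem \ref{thm:fwd}).
\item We prove minimax lower bounds for both problems (Theorems \ref{thm:low1} and \ref{thm:low2}).
\end{enumerate}

Section \ref{sec:meth} gives the assumptions and the estimates. Section \ref{sec:conv} states the results, Section \ref{sec:ex} illustrates them, and Section \ref{sec:conc} lists what remains open. The proofs are in the appendix. Every result also holds with $X$ and $Y$ exchanged.

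\subsection{Notations}

\begin{itemize}
\item \textbf{Constants:} $C$ and $c$ are positive absolute constants that may change from line to line. We write $p\wedge N=\min(p,N)$ and always assume $N\geq4$.
\item \textbf{Subspaces:} $P_\cT$ is the orthogonal projection onto $\cT$, and $Q_\cT=I-P_\cT$. The distance between subspaces is $\Delta_m(\mathcal S,\cT)=\|P_{\mathcal S}-P_\cT\|_{\rm op}$.
\item \textbf{Covariance:} $\Sigma=\operatorname{Cov}(X)$ has eigenvalues $\sigma_1^2\geq\dots\geq\sigma_p^2$.
\item \textbf{Spectral complexity:} For a positive semidefinite $p\times p$ matrix $M$ with eigenvalues $\mu_1\geq\dots\geq\mu_p$,
\[
\Gamma_N(M)=\Big(\sum_{k=1}^p(k\wedge N)\mu_k\Big)^{1/2}\leq\sqrt{(p\wedge N)\tr M}.
\]
\end{itemize}

\section{Methodology}\label{sec:meth}

Section \ref{sec:setting} describes the statistic and the assumptions. Section \ref{sec:algs} describes two estimates of the target subspace.

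\subsection{Projected Distance Covariance and the Target Subspace}\label{sec:setting}

\begin{definition}[\cite{SRB,HS}]\label{def:dcov}
Let $(X_j,Y_j)$, $j\leq N$, be independent copies of $(X,Y)$. Put $A_{jl}=|u^T(X_j-X_l)|$ and $B_{jl}=\|Y_j-Y_l\|$. Then
\[
\rho(u)=\E[A_{12}(B_{12}+B_{34}-2B_{13})],
\]
and $\Omega(u)$ is the average of $A_{jl}(B_{jl}+B_{km}-2B_{jk})$ over all quadruples of distinct indices.
\end{definition}

This is the statistic denoted by $\Omega_N(\mathbf Xu,\mathbf Y)$ in \cite{NYKH}. We have $\rho\geq0$, and $\rho(u)=0$ exactly when $u$ lies in the \textit{independence set} $\IX=\{u:u^TX\Perp Y\}$. Also $\rho(tu)=|t|\rho(u)$ and $\Omega(tu)=|t|\Omega(u)$ for real $t$. Each result below says which of the following assumptions it uses.

\begin{assumption}[Moments]\label{as:mom}
$\E[(1+\|X\|^2)(1+\|Y\|)]<\infty$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bd}
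$\|X\|\leq a$ and $\|Y\|\leq b$ almost surely.
\end{assumption}

\begin{assumption}[Linearity]\label{as:lin}
$\IX$ is a linear subspace.
\end{assumption}

Under Assumption \ref{as:lin}, set $\SX=\IX^\perp$, $d=\dim(\SX)$, $P=P_{\SX}$ and $Q=I-P$. The \textit{signal strength} is
\[
\lambda=\min\{\rho(u):u\in\SX,\ \|u\|=1\}.
\]
It is positive by continuity. We set $\lambda=\infty$ if $d=0$.

\begin{assumption}[Independent complement]\label{as:ind}
Assumption \ref{as:lin} holds, and $QX\Perp(PX,Y)$.
\end{assumption}

The last three assumptions come from \cite{NYKH}. In particular, Assumption \ref{as:ind} is required there for the consistency of forward selection.

\subsection{Two Estimates of the Target Subspace}\label{sec:algs}

Algorithm \ref{alg:fwd} is the forward selection of \cite{NYKH}, run with a fixed threshold $\delta>0$.

\begin{algorithm}[ht]
\caption{Forward selection \cite{NYKH}}\label{alg:fwd}
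\begin{algorithmic}
\State \textbf{Step 0.} Set $\cU_0=\{0\}$ and $k=1$.
\State \textbf{Step 1.} Let $u_k$ be any maximizer of $\Omega$ over the unit vectors of $\cU_{k-1}^\perp$.
\State \textbf{Step 2.} If $\Omega(u_k)\leq\delta$, return $\cU_{k-1}$. Otherwise set $\cU_k=\cU_{k-1}+\operatorname{span}(u_k)$.
\State \textbf{Step 3.} If $k=p$, return $\cU_p$. Otherwise increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

An error in an early direction changes the constraint in all later steps. The second estimate avoids this. Under Assumption \ref{as:ind}, one has $\rho(u)\leq\rho(Pu)$ for every $u$; see \cite{SY13} and the proof of \cite[Proposition 2.5]{NYKH}. We look for the smallest subspace that approximately has this property in the sample.

\begin{definition}[Admissible subspace]
A subspace $\cT\subseteq\R^p$ is $\delta$-admissible if
\[
\Omega(u)\leq\big(1+\tfrac14\|Q_\cT u\|^2\big)\,\Omega(P_\cT u)+\delta\qquad\text{for all unit vectors }u.
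\]
\end{definition}

For $u\in\cT^\perp$, this is the stopping rule of Algorithm \ref{alg:fwd}. The factor $1+\frac14\|Q_\cT u\|^2$ absorbs the fluctuations of order $N^{-1/2}$, which allows $\delta$ to be of order $1/N$. Since $\R^p$ is always admissible, Algorithm \ref{alg:adm} terminates.

\begin{algorithm}[ht]
\caption{Smallest admissible subspace}\label{alg:adm}
\begin{algorithmic}
\State \textbf{Step 0.} Set $k=0$.
\State \textbf{Step 1.} If a $\delta$-admissible subspace of dimension $k$ exists, return any such subspace.
\State \textbf{Step 2.} Otherwise increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

As in the statistical analysis of \cite{NYKH}, the nonconvex searches are taken to be solved exactly. We make no claim about their running time.

\section{Convergence Analysis}\label{sec:conv}

Section \ref{sec:unif} gives the improved concentration inequality, Section \ref{sec:rate} treats subspace estimation, and Section \ref{sec:opt} gives the lower bounds.

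\subsection{Uniform Concentration}\label{sec:unif}

For unbounded data, the complexity is measured by a weighted covariance matrix. With $m_Y=\E\|Y\|$, define
\[
\Sigma_*=m_Y\,\E\big[(\|Y\|+m_Y)(X-\E X)(X-\E X)^T\big].
\]

\begin{theorem}[Localized uniform concentration]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:mom}, there is a random variable $D_N\geq0$ with $\E D_N\leq C\,\Gamma_N(\Sigma_*)/N$ such that
\[
|\Omega(u)-\rho(u)|\leq2\sqrt{\rho(u)D_N}+D_N\qquad\text{for all unit vectors }u.
\]
\item[(ii)] Under Assumption \ref{as:bd}, let $x\geq1$ and $\eps=C\big(b\,\Gamma_N(\Sigma)+abx\big)/N$. With probability at least $1-e^{-x}$, every unit vector $u$ satisfies
\begin{equation}\label{eq:main}
|\Omega(u)-\rho(u)|\leq\min\Big\{2\sqrt{\rho(u)\eps}+\eps,\ \ C\,\frac{b\sqrt{\tr\Sigma}+ab\sqrt x}{\sqrt N}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

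The second entry of the minimum is \eqref{eq:old}, and the first is new. Since $\Gamma_N(\Sigma)\leq a\sqrt{p\wedge N}$, the theorem implies \eqref{eq:new}. Since $2\sqrt{\rho\eps}\leq\rho/2+2\eps$, it also implies
\begin{equation}\label{eq:two}
\tfrac12\rho(u)-3\eps\leq\Omega(u)\leq\tfrac32\rho(u)+3\eps\qquad\text{for all unit vectors }u.
\end{equation}

\begin{corollary}[Separation]\label{cor:sep}
Under Assumptions \ref{as:bd} and \ref{as:lin}, suppose $d\geq1$ and $\lambda\geq C(b\,\Gamma_N(\Sigma)+ab)/N$. With probability at least $1-\exp(-cN\lambda/(ab))$,
\[
\max_{u\in\IX,\,\|u\|=1}\Omega(u)\leq\frac{\lambda}{16}\qquad\text{and}\qquad\min_{u\in\SX,\,\|u\|=1}\Omega(u)\geq\frac\lambda4 .
\]
\end{corollary}

For comparison, fix $p,a,b$ and let $\lambda\asymp N^{-\kappa}$. Theorem 3.11 of \cite{NYKH} needs $\kappa<1/2$, and the exponent in its failure probability is of order $N^{1-2\kappa}$. Corollary \ref{cor:sep} allows every $\kappa<1$, with an exponent of order $N^{1-\kappa}$. The theorem and the corollary are proved in Appendix \ref{app:A}.

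\subsection{Non-asymptotic Convergence Rate of the Subspace Estimates}\label{sec:rate}

Tilting a direction out of $\SX$ by an angle $\vartheta$ may lower $\rho$ by a relative amount of order $\vartheta^2$ only. Even for $d=1$, a direct use of Theorem \ref{thm:main} therefore gives $\vartheta=O((\eps/\lambda)^{1/4})$. To reach the exponent $1/2$, we compare $\Omega(u)$ with $\Omega(Pu)$ directly. For $x\geq1$ and a sufficiently large absolute constant $C_0$, put
\[
\eps_x=C_0\,\frac{ab(\sqrt{p\wedge N}+x)}{N},\qquad L_x=C_0\,b\big(\sigma_1+a\sqrt{x/N}\big).
\]

\begin{theorem}[Empirical contraction]\label{thm:contract}
Under Assumptions \ref{as:bd} and \ref{as:ind}, the subspace $\SX$ is $\eps_x$-admissible with probability at least $1-e^{-x}$.
\end{theorem}

\begin{theorem}[Smallest admissible subspace]\label{thm:adm}
Under Assumptions \ref{as:bd} and \ref{as:ind}, suppose $\eps_x\leq\delta\leq\lambda/24$. With probability at least $1-e^{-x}$, every possible output $\widehat{\mathcal S}$ of Algorithm \ref{alg:adm} satisfies
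\[
\dim(\widehat{\mathcal S})=d\qquad\text{and}\qquad\Delta_m(\widehat{\mathcal S},\SX)\leq\sqrt{32\,\delta/\lambda}.
\]
\end{theorem}

The choice $\delta=\eps_x$ requires no knowledge of $d$ or $\lambda$. For forward selection, the bound has an extra factor that accounts for errors passed from one step to the next.

\begin{theorem}[Forward selection]\label{thm:fwd}
Under Assumptions \ref{as:bd} and \ref{as:ind}, let $d\geq1$, $\rho_{\max}=\max_{\|u\|=1}\rho(u)$ and
\[
\Delta_*=4\,(2+40L_x/\lambda)^{d-1}\sqrt{\eps_x/\lambda}.
\]
Suppose $3\rho_{\max}\Delta_*+\eps_x\leq\delta<\lambda/4$. With probability at least $1-e^{-x}$, every possible output $\widehat{\mathcal S}$ of Algorithm \ref{alg:fwd} satisfies $\dim(\widehat{\mathcal S})=d$ and $\Delta_m(\widehat{\mathcal S},\SX)\leq\Delta_*$.
\end{theorem}

For a fixed distribution, any threshold with $\delta\to0$ and $\sqrt N\delta\to\infty$ thus gives the correct dimension with probability tending to one, and an error of order $O_P(N^{-1/2})$. The maximizers of $\rho$ need not be unique, and $X$ need not have a density. The proofs are in Appendices \ref{app:B} and \ref{app:C}.

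\subsection{Optimality}\label{sec:opt}

Write $\eps_\circ=ab\sqrt{p\wedge N}/N$. The first lower bound concerns arbitrary estimators of the function $\rho$.

\begin{theorem}\label{thm:low1}
Let $\widetilde\rho$ be any estimator of $\rho$ on the unit sphere, based on $N$ observations.
\begin{enumerate}
\item[(i)] For each $r\in[\eps_\circ,ab]$, there is a distribution satisfying Assumption \ref{as:bd} and $\max_{\|u\|=1}\rho(u)\leq r$ under which, with probability at least $1/3$,
\[
\sup_{\|u\|=1}|\widetilde\rho(u)-\rho(u)|\geq c\min\big\{\sqrt{r\eps_\circ},\,ab/\sqrt N\big\}.
\]
\item[(ii)] For each covariance matrix $\Sigma$, put $\eps'=b\max_{k\leq p\wedge N}k\sigma_k/N$. There is a compactly supported distribution with $\operatorname{Cov}(X)=\Sigma$ and $\|Y\|\leq b$ under which, with probability at least $1/3$, some unit vector $u$ satisfies
\[
|\widetilde\rho(u)-\rho(u)|\geq c\big(\sqrt{\rho(u)\eps'}+\eps'\big).
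\]
\end{enumerate}
\end{theorem}

At any fixed confidence level, part (i) matches \eqref{eq:main} up to a constant for all $N$, $p$ and $r$. Part (ii) concerns each individual spectrum. When $p\leq N$, we have $b\,\Gamma_N(\Sigma)/N\leq\eps'\sqrt{\log(ep)}$, so the spectral term is optimal up to at most this factor.

\begin{theorem}\label{thm:low2}
Let $p\geq\log N$ and $0<\lambda_0\leq c\,ab/\sqrt{p\wedge N}$. For every estimator $\widetilde{\mathcal S}$, there is a distribution satisfying Assumptions \ref{as:bd} and \ref{as:ind}, with $d=1$ and $\lambda\geq\lambda_0$, under which, with probability at least $1/3$,
\[
\Delta_m(\widetilde{\mathcal S},\SX)\geq c\min\big\{1,\sqrt{\eps_\circ/\lambda_0}\big\}.
\]
\end{theorem}

In this range, Algorithm \ref{alg:adm} is therefore minimax rate optimal over all distributions that satisfy Assumptions \ref{as:bd} and \ref{as:ind} with $\lambda\geq\lambda_0$. Both lower bounds are proved in Appendix \ref{app:D}.

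\section{Illustrative Examples}\label{sec:ex}

This section evaluates the bounds in three settings, at a fixed confidence level.

\begin{example}[Standardized predictors]
Let $\Sigma=I_p$, $a\asymp\sqrt p$, $b=1$ and $p\leq N$. The bound \eqref{eq:old}, after rescaling $X$ and $Y$ separately, is of order $\sqrt{p/N}$. It separates a signal $\lambda$ from zero when $N\gtrsim p/\lambda^2$. Theorem \ref{thm:main} gives $\sqrt{\rho(u)p/N}+p/N$, so $N\gtrsim p/\lambda$ suffices. Under Assumption \ref{as:ind}, Algorithm \ref{alg:adm} has error $O(\sqrt{p/(N\lambda)})$ for every $d$.
\end{example}

\begin{example}[Decaying spectrum]
Let $\sigma_k\asymp k^{-\alpha}$ with $\alpha\geq0$ and $\alpha\neq1$, and let $\|Y\|\leq1$ and $p\leq N$. Both $\Gamma_N(\Sigma)$ and $\max_kk\sigma_k$ are of order $\max(1,p^{1-\alpha})$. Theorems \ref{thm:main}(i) and \ref{thm:low1}(ii) then match. For $\alpha>1$, the uniform error over $\IX$ is of order $1/N$ whatever the dimension.
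\end{example}

\begin{example}[Heavy tails]
Let $X\Perp Y$, with $\E\|X\|^2<\infty$ and $\E\|Y\|<\infty$. Then $\Sigma_*=2m_Y^2\Sigma$, and $\E\sup_{\|u\|=1}|\Omega(u)|\leq Cm_Y\Gamma_N(\Sigma)/N$. This covers responses of infinite variance, to which \eqref{eq:old} does not apply.
\end{example}

\section{Conclusion}\label{sec:conc}

We have determined the local minimax rate for estimating dCov over all projections of a bounded random vector, and shown that the usual unbiased statistic attains it. We have also given finite-sample guarantees for the target subspace and its dimension.

Several questions remain. For spectra close to $\sigma_k=1/k$, our spectral bounds differ by a factor $\sqrt{\log(ep)}$. We do not claim that Theorem \ref{thm:adm} is optimal outside the range of Theorem \ref{thm:low2}, and we give no rate for backward elimination. We also do not know whether the guarantee of Algorithm \ref{alg:adm} can be achieved in polynomial time.

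\appendix
\section*{Appendix}

The proofs follow the order of the statements. We use symmetrization, the contraction principle for Rademacher averages, and McDiarmid's inequality in their standard forms \cite{BLM}. We also use the following three results.
\begin{itemize}
\item \textbf{Bonami's inequality} \cite{BLM}. A polynomial $F$ of degree two in independent random signs satisfies $\|F\|_{L^m}\leq(m-1)\|F\|_{L^2}$ for $m\geq2$.
\item \textbf{Pinelis's inequality} \cite[Theorem 4.1]{Pin}. Let $\zeta_1,\dots,\zeta_N$ be independent centered elements of a separable Hilbert space, with $\|\zeta_j\|\leq H$ and $\E\|\zeta_j\|^2\leq v$. For $m\geq2$,
\begin{equation}\label{eq:pin}\tag{P}
\Big(\E\Big\|\frac1N\sum_j\zeta_j\Big\|^m\Big)^{1/m}\leq C\Big(\sqrt{\frac{vm}N}+\frac{Hm}N\Big).
\end{equation}
\item \textbf{Fano's inequality} \cite{Tsy}. If $M$ distributions have pairwise Kullback--Leibler divergences at most $K$, then every test among them has maximal error probability at least $1-(K+\log2)/\log M$.
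\end{itemize}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:sep}}\label{app:A}

\subsection{Hilbert Space Representation}

Put $T_1=N^{-2}\sum_{j,l}A_{jl}B_{jl}$, $T_2=N^{-4}\sum_{j,l}A_{jl}\sum_{k,m}B_{km}$ and $T_3=N^{-3}\sum_{j,l,k}A_{jl}B_{jk}$. The squared dCov of the empirical distribution is $\widehat\rho(u)=T_1+T_2-2T_3$. Counting coincident indices in Definition \ref{def:dcov} gives
\begin{equation}\label{eq:T}
\Omega(u)=\frac{N}{N-3}T_1+\frac{N^3}{(N-1)(N-2)(N-3)}T_2-\frac{2N^2}{(N-2)(N-3)}T_3 .
\end{equation}
The coefficients in the two expressions differ by at most $C/N$. By the triangle inequality,
\begin{equation}\label{eq:UV}
\sup_{\|u\|\leq1}|\Omega(u)-\widehat\rho(u)|\leq R_N:=\frac CN\Big(\frac1N\sum_j\|X_j\|\|Y_j\|+\frac1{N^2}\sum_{j,l}\|X_j\|\|Y_l\|\Big).
\end{equation}
Under Assumption \ref{as:bd}, $R_N\leq Cab/N$.

Let $\phi(s)=\mathbf 1_{(-\infty,s)}-\mathbf 1_{(-\infty,0)}\in L^2(\R)$, so that
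\[
\|\phi(s)-\phi(s')\|^2=|s-s'|,\qquad\langle\phi(s),\phi(s')\rangle=\tfrac12(|s|+|s'|-|s-s'|).
\]
There is also a map $\psi$ from $\R^q$ into a separable real Hilbert space with $\|\psi(y)-\psi(y')\|^2=\|y-y'\|$; see \cite{Lyo}. Let $\bar\psi=N^{-1}\sum_j\psi(Y_j)$. Expanding the squared distances, as in \cite{Lyo}, gives
\begin{equation}\label{eq:rep}
\begin{aligned}
\rho(u)&=4\|\mathcal C_u\|^2,&\mathcal C_u&=\E\big[\phi(u^TX)\otimes(\psi(Y)-\E\psi(Y))\big],\\
\widehat\rho(u)&=4\|\widehat{\mathcal C}_u\|^2,&\widehat{\mathcal C}_u&=\frac1N\sum_j\phi(u^TX_j)\otimes(\psi(Y_j)-\bar\psi).
\end{aligned}
\end{equation}

\subsection{A Chaos Inequality}

\begin{lemma}\label{lem:chaos}
Fix $x_j\in\R^p$, Hilbert space elements $h_j$, and numbers $w_j\geq\|h_j\|^2$, for $j\leq N$. Put $w=\sum_jw_j$ and $M=\sum_jw_jx_jx_j^T$. For independent random signs $\gamma_j$,
\[
\E\sup_{\|u\|\leq1}\Big\|\sum_j\gamma_j\,\phi(u^Tx_j)\otimes h_j\Big\|^2\leq C\sqrt w\,\Gamma_N(M).
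\]
\end{lemma}

\begin{proof}
Write $\|u\|_M^2=u^TMu$. Since $M$ has rank at most $N$, its eigenvalues satisfy $\Gamma_N(M)^2=\sum_kk\mu_k$. Expand the square. The diagonal part is $\sum_j\|h_j\|^2|u^Tx_j|\leq\sqrt{w\mu_1}$. The remaining part is
\[
F(u)=\sum_{j\neq l}\gamma_j\gamma_l\langle h_j,h_l\rangle\langle\phi(u^Tx_j),\phi(u^Tx_l)\rangle .
\]
The inner product $\langle\phi(s),\phi(s')\rangle$ is $1$-Lipschitz in each argument. Hence
\[
\E(F(u)-F(u'))^2\leq2\sum_{j,l}w_jw_l\big(|(u-u')^Tx_j|+|(u-u')^Tx_l|\big)^2\leq8w\|u-u'\|_M^2 .
\]
By Bonami's inequality,
\begin{equation}\label{eq:incr}
\|F(u)-F(u')\|_{L^m}\leq3m\sqrt w\,\|u-u'\|_M,\qquad m\geq2.
\end{equation}

\textit{Nets.} Work in an eigenbasis of $M$. For $0\leq l\leq\log_2p$, let $u^{(l)}$ be the part of $u$ in the coordinates $2^l\leq k<2^{l+1}$, and put $\alpha_l=\sqrt{\mu_{2^l}}$. Let $r_l$ be the smallest element of $\{1,\frac12,\dots,2^{-l}\}$ that is at least $\|u^{(l)}\|$. Then $r_l\leq\max(2\|u^{(l)}\|,2^{-l})$, so $\sum_lr_l^2\leq6$.

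For each $n\geq l$ and each possible value of $r_l$, fix a $4^{l-n}r_l$-net of the ball of radius $r_l$ in block $l$, with at most $(3\cdot4^{n-l})^{2^l}$ points. Define $\pi_nu$ by replacing each $u^{(l)}$ with $l\leq n$ by a nearest point of its net, and the other blocks by zero. Put $\pi_{-1}u=0$. The range $\mathcal N_n$ of $\pi_n$ satisfies
\[
\log|\mathcal N_n|\leq\sum_{l\leq n}\big[\log(l+1)+2^l\log(3\cdot4^{n-l})\big]\leq C2^n .
\]
Also $\|u-\pi_nu\|_M\leq\sum_l\alpha_lr_l\min(1,4^{l-n})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:g1}
\sum_{n\geq-1}2^n\|u-\pi_nu\|_M\leq3\sum_l2^l\alpha_lr_l\leq C\Big(\sum_l4^l\mu_{2^l}\Big)^{1/2}\leq C\,\Gamma_N(M).
\end{equation}
The last step uses $4^l\mu_{2^l}\leq4\sum_{2^{l-1}<k\leq2^l}k\mu_k$ for $l\geq1$.

\textit{Chaining.} Take $m_n=C2^n\geq2$ with $|\mathcal N_n||\mathcal N_{n-1}|\leq e^{m_n}$. For $y\geq e^2$, apply Markov's inequality to \eqref{eq:incr} and take a union bound. Outside an event of probability at most $\sum_n(e/y)^{m_n}\leq C/y^2$,
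\[
|F(z)-F(z')|\leq3ym_n\sqrt w\,\|z-z'\|_M\qquad\text{for all }n\geq0,\ z\in\mathcal N_n,\ z'\in\mathcal N_{n-1}.
\]
The function $F$ is continuous, $F(0)=0$, and $\pi_nu\to u$. Summing along the chain and using \eqref{eq:g1} gives $\sup_u|F(u)|\leq Cy\sqrt w\,\Gamma_N(M)$ outside that event. Integration over $y$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Both $\rho$ and $\Omega$ are translation invariant, so we assume $\E X=0$. In part (ii) this replaces $a$ by at most $2a$. The case $m_Y=0$ is trivial. Put
\[
G=\sup_{\|u\|\leq1}\|\widehat{\mathcal C}_u-\mathcal C_u\|,\qquad D_N=4G^2+R_N .
\]
By \eqref{eq:rep}, $|\widehat\rho(u)-\rho(u)|\leq4G\sqrt{\rho(u)}+4G^2$. Together with \eqref{eq:UV}, this is the inequality in (i). It remains to bound $D_N$.

\textit{Part (i).} Let $h_j=\psi(Y_j)-\E\psi(Y)$. By Jensen's inequality, $\|h_j\|^2\leq w_j:=\|Y_j\|+m_Y$. With bars denoting sample means,
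\begin{equation}\label{eq:split}
\widehat{\mathcal C}_u-\mathcal C_u=\frac1N\sum_j\big(\phi(u^TX_j)\otimes h_j-\mathcal C_u\big)-\overline{\phi(u^TX)}\otimes\bar h .
\end{equation}
Define $w$ and $M$ as in Lemma \ref{lem:chaos}, with $x_j=X_j$. Then $\E w=2Nm_Y$ and $\E M=N\Sigma_*/m_Y$. Let $\Pi_k$ project onto the eigenvectors $k,\dots,p$ of $\Sigma_*$. Ky Fan's minimum principle gives $\sum_{l\geq k}\mu_l(M)\leq\tr(\Pi_kM)$. Summing over $k\leq p\wedge N$, we obtain
\[
\E\,\Gamma_N(M)^2\leq\sum_{k\leq p\wedge N}\tr(\Pi_k\E M)=N\,\Gamma_N(\Sigma_*)^2/m_Y .
\]
By symmetrization, Lemma \ref{lem:chaos} and the Cauchy--Schwarz inequality, the expected squared supremum of the first term in \eqref{eq:split} is at most $C\,\Gamma_N(\Sigma_*)/N$.

For the second term, put $J=\E[\|X\|(\|Y\|+m_Y)]$. Then $J\leq\sqrt{2\tr\Sigma_*}\leq\sqrt2\,\Gamma_N(\Sigma_*)$. The squared norm of the second term is at most $N^{-1}\sum_j\|X_j\|\,\|\bar h\|^2$ for every $u$. If $k\neq l$, then $\E[\|X_1\|\langle h_k,h_l\rangle]=0$, because one of $k,l$ differs from $1$. Hence
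\[
\E\big[\|X_1\|\|\bar h\|^2\big]=N^{-2}\sum_k\E\big[\|X_1\|\|h_k\|^2\big]\leq3J/N .
\]
Finally, $\E R_N\leq CJ/N$. This proves (i).

\textit{Part (ii).} Now $\Sigma_*\preceq2b^2\Sigma$, so $\E G^2\leq Cb\,\Gamma_N(\Sigma)/N$. We can write
\[
\widehat{\mathcal C}_u=\frac1{2N^2}\sum_{j,l}\big(\phi(u^TX_j)-\phi(u^TX_l)\big)\otimes\big(\psi(Y_j)-\psi(Y_l)\big),
\]
where each tensor has norm at most $2\sqrt{ab}$. Replacing one observation therefore changes $G$ by at most $4\sqrt{ab}/N$. By McDiarmid's inequality, $G\leq\E G+C\sqrt{abx/N}$ with probability at least $1-e^{-x}/2$. On this event $D_N\leq\eps$, which gives the first entry in \eqref{eq:main}.

For completeness, we also derive the second entry. By averaging over permutations of the sample, $\Omega(u)$ is an average of means of $n=\lfloor N/4\rfloor$ independent copies of $A_{12}(B_{12}+B_{34}-2B_{13})$. The factor in parentheses is at most $4b$ in absolute value. Jensen's inequality, symmetrization and contraction give
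\[
\E\sup_{\|u\|=1}|\Omega(u)-\rho(u)|\leq Cb\sqrt{\E\|X_1-X_2\|^2/n}\leq Cb\sqrt{\tr\Sigma/N}.
\]
One observation changes this supremum by at most $Cab/N$. McDiarmid's inequality gives the second entry with probability at least $1-e^{-x}/2$. \qed

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Take $x=cN\lambda/(ab)$ with $c$ small. If the constant in the hypothesis is large enough, then $x\geq1$ and $\eps\leq\lambda/16$. Apply \eqref{eq:main} on $\IX$ and \eqref{eq:two} on $\SX$.
\end{proof}

\section{Proof of Theorem \ref{thm:contract}}\label{app:B}

The proof treats one frequency at a time. The independent component $QX$ damps an empirical characteristic function and also makes it fluctuate. The variance of the fluctuation is controlled by the amount of damping, so the damping compensates for the fluctuation.

\subsection{Fourier Representation}

Rescale so that $a=1$. Write $Z_j=PX_j$ and $W_j=QX_j$. Throughout this appendix we condition on $(Z_j,Y_j)_{j\leq N}$. By Assumption \ref{as:ind}, the $W_j$ remain independent copies of $W=QX$. Let $h_j=(\psi(Y_j)-\bar\psi)/\sqrt{2b}$, so that $\|h_j\|\leq1$ and $\sum_jh_j=0$. In the complexified Hilbert space, define
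\[
\Phi(z)=\frac1N\sum_je^{iz^TX_j}h_j,\qquad\|\Phi(z)\|\leq1 .
\]
From $\int_0^\infty(1-\cos ts)\,t^{-2}dt=\pi|s|/2$, from $\sum_jh_j=0$, and from \eqref{eq:rep}, we get
\begin{equation}\label{eq:four}
\widehat\rho(u)=-\frac{4b}{N^2}\sum_{j,l}\langle h_j,h_l\rangle|u^T(X_j-X_l)|=\frac{8b}\pi\int_0^\infty\|\Phi(tu)\|^2\frac{dt}{t^2}.
\end{equation}
For $\nu\in\SX$ and $\omega\in\IX$, put $\chi(\omega)=\E e^{i\omega^TW}$. Then
\begin{equation}\label{eq:dec}
\Phi(\nu+\omega)=\chi(\omega)\Phi(\nu)+\xi(\nu,\omega),\qquad\xi(\nu,\omega)=\frac1N\sum_je^{i\nu^TZ_j}\big(e^{i\omega^TW_j}-\chi(\omega)\big)h_j .
\end{equation}
Let $D=W-W'$, where $W'$ is an independent copy of $W$. Then $\|D\|\leq2$ and $\E\|D\|^2\leq2$. Define
\[
s(\omega)=1-|\chi(\omega)|^2=\E(1-\cos\omega^TD),\qquad K(t)=p\log(1+t^2/p).
\]
We have $\log(1+t^2)\leq K(t)\leq t^2$. By concavity, $K(\tau)\leq(\tau/t)^2K(t)$ for $\tau\geq t$.

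\subsection{The Fluctuation at One Frequency}

\begin{lemma}\label{lem:scale}
Fix $0<R\leq\tau$ and $m\geq\max(4,K(\tau))$. With probability at least $1-e^{-m}$, for all $\|\nu\|\leq\tau$ and $\|\omega\|\leq R$,
\[
\|\xi(\nu,\omega)\|\leq C\Big(\sqrt{\big(s(\omega)+R^2/\tau^2\big)\frac mN}+\frac mN\Big).
\]
\end{lemma}

\begin{proof}
Let $\eta=R/\tau\leq1$. For $z\in\R^p$, put $G_z(W)=\exp(\eta^2\|W\|^2/2+i\eta z^TW)$ and
\[
\widetilde\xi(z)=\frac1N\sum_j\exp\big(\|Z_j\|^2/2+iz^TZ_j\big)\big(G_z(W_j)-\E G_z(W)\big)h_j .
\]
Let $g\sim N(0,I_p)$. Its projections $Pg$ and $Qg$ are independent, so the Gaussian characteristic function gives
\begin{equation}\label{eq:smooth}
\E_g\,\widetilde\xi(z+g)=\xi(Pz,\eta Qz).
\end{equation}
Each summand of $\widetilde\xi(z)$ is centered and has norm at most $2e$. Since $|G_z(W)-e^{i\eta z^TW}|\leq e^{\eta^2/2}-1\leq\eta^2$, its second moment is at most $2e(s(\eta Qz)+\eta^2)$. Put
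\[
n(z)=\sqrt{\big(s(\eta Qz)+\eta^2\big)m/N}+m/N,\qquad F(z)=\|\widetilde\xi(z)\|/n(z).
\]
By \eqref{eq:pin}, $\E F(z)^m\leq C^m$ for every $z$. Let $\mu=N(0,VI_p)$ with $V=1+\tau^2/p$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:prior}
\int F^m\,d\mu\leq(eC)^m .
\end{equation}

Assume \eqref{eq:prior}. Given $\nu$ and $\omega$, take $z=\nu+\omega/\eta$, so that $\|z\|^2\leq2\tau^2$. For $\mu_z=N(z,I_p)$, a Gaussian integral gives
\[
\int\Big(\frac{d\mu_z}{d\mu}\Big)^2d\mu=\Big(\frac V{\sqrt{2V-1}}\Big)^p\exp\Big(\frac{\|z\|^2}{2V-1}\Big)\leq V^{p/2}e^{2\tau^2/V}\leq e^{3K(\tau)}\leq e^{3m}.
\]
Here we used $y/(1+y)\leq\log(1+y)$ with $y=\tau^2/p$. Since $m/2\geq2$, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\Big(\int F^2d\mu_z\Big)^{1/2}\leq\Big(\int F^{m/2}d\mu_z\Big)^{2/m}\leq\big((eC)^me^{3m}\big)^{1/m}=e^4C .
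\]
Moreover,
\[
\E_g\,s(\omega+\eta Qg)=\E\big[1-\cos(\omega^TD)e^{-\eta^2\|D\|^2/2}\big]\leq s(\omega)+\eta^2,
\]
so $\int n^2d\mu_z\leq2(s(\omega)+2\eta^2)m/N+2m^2/N^2$. By \eqref{eq:smooth}, $\|\xi(\nu,\omega)\|\leq\int Fn\,d\mu_z$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma replaces $R$ by $\|\omega\|$. A union bound cannot cover the infinitely many small values of $\|\omega\|$, so we express those through integer values.

\begin{lemma}\label{lem:all}
Fix $t\geq1$ and $x\geq1$, and let $\ell=(K(t)+x)/N$. With probability at least $1-e^{-x}$, for all $\|\nu\|\leq t$ and $\|\omega\|\leq t$,
\[
\|\xi(\nu,\omega)\|\leq C\Big(\sqrt{\big(s(\omega)+\|\omega\|^2/t^2\big)\ell}+\ell\Big).
\]
\end{lemma}

\begin{proof}
For each integer $R\geq1$, apply Lemma \ref{lem:scale} with $\tau=\max(t,R)$ and $m=K(\tau)+x+4$. The total failure probability is at most $e^{-x-4}\sum_R(1+R^2)^{-1}\leq e^{-x}$. We work outside this event. Note that $m/N\leq5(\tau/t)^2\ell$.

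If $1\leq\|\omega\|\leq t$, take $R=\lceil\|\omega\|\rceil\leq2\|\omega\|$. Then $\tau\leq2t$ and the claim follows. The case $\omega=0$ is trivial, since $\xi(\nu,0)=0$.

It remains to treat $\omega=r\theta$ with $\|\theta\|=1$ and $0<r<1$. For each nonzero integer $n$, the choice $R=|n|$ has $\tau/t\leq|n|$ and gives
\begin{equation}\label{eq:int}
\|\xi(\nu,n\theta)\|\leq Cn^2\Big(\sqrt{\big(s(n\theta)+n^2/t^2\big)\ell}+\ell\Big).
\end{equation}
Fix a smooth function $\kappa$ that is supported in $(-\pi,\pi)$ and equals one on $[-1,1]$. The function $y\mapsto\kappa(y)(e^{iry}-1)/r$ and its first five derivatives are bounded uniformly in $r$. Its Fourier coefficients on $[-\pi,\pi]$ therefore satisfy $|c_n(r)|\leq C(1+|n|)^{-5}$, and
\[
e^{iry}=1+r\sum_{n\in\mathbb Z}c_n(r)e^{iny},\qquad|y|\leq1 .
\]
Substitute $y=\theta^TW_j$. The constant terms vanish after centering, so
\[
\xi(\nu,r\theta)=r\sum_{n\neq0}c_n(r)\,\xi(\nu,n\theta).
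\]
We have $1-\cos y\leq y^2/2$ for all $y$, and $1-\cos y\geq y^2/3$ for $|y|\leq2$. Hence
\[
r^2s(n\theta)\leq\tfrac12n^2r^2\,\E(\theta^TD)^2\leq\tfrac32n^2s(r\theta).
\]
Combining these facts with \eqref{eq:int},
\[
\|\xi(\nu,r\theta)\|\leq C\sum_{n\neq0}|c_n(r)||n|^3\Big(\sqrt{\big(s(r\theta)+r^2/t^2\big)\ell}+\ell\Big).
\]
The series $\sum_n|c_n(r)||n|^3$ is bounded by an absolute constant.
\end{proof}

\subsection{Integration over Frequencies}

For $t>0$, define
\[
M_t=\sup\Big\{\|\Phi(t(v+w))\|^2-\big(1+\tfrac14\|w\|^2\big)\|\Phi(tv)\|^2:\ v\in\SX,\ w\in\IX,\ \|v\|,\|w\|\leq1\Big\}.
\]
Then $0\leq M_t\leq1$. We bound its moments of order $m\geq1$.

\textit{Frequencies $t\geq1$.} Work on the event of Lemma \ref{lem:all}, and suppose first that $\ell\leq1$. Put $\alpha=s(tw)+\|w\|^2/4\leq5/4$, $\varphi=\|\Phi(tv)\|\leq1$ and $\xi=\xi(tv,tw)$. Then $\|\xi\|\leq C(\sqrt{\alpha\ell}+\ell)$. It follows that $\|\xi\|^2\leq C\ell$ and $2\varphi\|\xi\|\leq\alpha\varphi^2+C\ell$. By \eqref{eq:dec},
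\[
\|\Phi(t(v+w))\|^2\leq(1-s(tw))\varphi^2+2\varphi\|\xi\|+\|\xi\|^2\leq\big(1+\tfrac14\|w\|^2\big)\varphi^2+C\ell .
\]
Thus $M_t\leq C\ell$, and this is trivially true when $\ell>1$. Since Lemma \ref{lem:all} holds for every $x\geq1$, integrating the tail gives
\begin{equation}\label{eq:high}
\|M_t\|_{L^m}\leq C\min\{1,(K(t)+m)/N\},\qquad t\geq1 .
\end{equation}

\textit{Frequencies $t\leq1$.} Expanding the exponentials in \eqref{eq:dec} gives $\|\xi(tv,tw)\|\leq t\|w\|\,\Xi$, where
\[
\Xi=\sum_{k\geq0,\,l\geq1}\frac1{k!\,l!}\Big\|\frac1N\sum_jZ_j^{\otimes k}\otimes\big(W_j^{\otimes l}-\E W^{\otimes l}\big)\otimes h_j\Big\| .
\]
Each average has independent centered summands of Hilbert norm at most $2$. Using \eqref{eq:pin} for $m\leq N$, and the trivial bound for $m>N$, we get $\|\Xi\|_{L^{2m}}\leq C\sqrt{m/N}$. For $w\neq0$, \eqref{eq:dec} gives
\[
\|\Phi(t(v+w))\|^2\leq\big(1+\tfrac14\|w\|^2\big)\|\Phi(tv)\|^2+\big(1+4\|w\|^{-2}\big)\|\xi(tv,tw)\|^2 .
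\]
Hence $M_t\leq5t^2\Xi^2$, and
\begin{equation}\label{eq:lowf}
\|M_t\|_{L^m}\leq Ct^2m/N,\qquad t\leq1 .
\end{equation}

\textit{Conclusion.} We have $\int_0^\infty K(t)t^{-2}dt=\pi\sqrt p$ and $\int_0^\infty\min(1,t^2/N)t^{-2}dt=2/\sqrt N$. By \eqref{eq:high}, \eqref{eq:lowf}, the bound $K(t)\leq t^2$, and Minkowski's inequality,
\[
\Big\|\int_0^\infty M_t\frac{dt}{t^2}\Big\|_{L^m}\leq C\,\frac{\sqrt{p\wedge N}+m}N .
\]
Take $m=x$ and apply Markov's inequality. By \eqref{eq:four}, with probability at least $1-e^{-x}$,
\[
\widehat\rho(u)\leq\big(1+\tfrac14\|Qu\|^2\big)\widehat\rho(Pu)+Cb\,\frac{\sqrt{p\wedge N}+x}N\qquad\text{for all unit vectors }u.
\]
By \eqref{eq:UV}, replacing $\widehat\rho$ by $\Omega$ costs at most $Cb/N$. The bound does not depend on the conditioning variables. Undoing the rescaling multiplies the error term by $a$. \qed

\section{Proofs of Theorems \ref{thm:adm} and \ref{thm:fwd}}\label{app:C}

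Write $\eps=\eps_x$ and $L=L_x$. For $C_0$ large enough, the following statements hold together with probability at least $1-e^{-x}$:
\begin{enumerate}
\item[(E1)] the inequalities \eqref{eq:two} hold with this $\eps$;
\item[(E2)] $\SX$ is $\eps$-admissible;
\item[(E3)] $\Omega$ is $L$-Lipschitz on $\R^p$.
\end{enumerate}
Indeed, (E1) and (E2) follow from Theorems \ref{thm:main} and \ref{thm:contract} with $x+2$ in place of $x$, which only affects constants. For (E3), formula \eqref{eq:T} shows that the Lipschitz constant is at most
\[
Cb\sup_{\|v\|\leq1}\frac1N\sum_j|v^T(X_j-\E X)| .
\]
By symmetrization and contraction, this supremum has mean at most $\sigma_1+4a/\sqrt N$. One observation changes it by at most $2a/N$. McDiarmid's inequality gives (E3) with failure probability at most $e^{-x-2}$. We work on this event in both proofs.

\begin{proof}[Proof of Theorem \ref{thm:adm}]
Let $\cT$ be an output. By (E2), $\dim(\cT)\leq d$, which settles the case $d=0$. If $\dim(\cT)<d$, there is a unit vector $v\in\SX\cap\cT^\perp$. Admissibility of $\cT$ gives $\Omega(v)\leq\delta$, while (E1) gives $\Omega(v)\geq\lambda/2-3\eps>\delta$. Hence $\dim(\cT)=d$.

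Let $\vartheta$ be the largest principal angle between $\SX$ and $\cT$, so that $\Delta_m(\cT,\SX)=\sin\vartheta$. The corresponding principal vectors are unit vectors $v\in\SX$ and $z\in\cT$ with
\[
P_\cT v=(\cos\vartheta)z,\qquad Pz=(\cos\vartheta)v .
\]
Apply the admissibility of $\cT$ at $v$ and the admissibility of $\SX$ at $z$. Adding the two inequalities gives
\[
\Omega(v)+\Omega(z)\leq\big(1+\tfrac14\sin^2\vartheta\big)\cos\vartheta\,\big(\Omega(v)+\Omega(z)\big)+2\delta .
\]
Since $\cos\vartheta\leq1-\frac12\sin^2\vartheta$, the coefficient on the right is at most $1-\frac14\sin^2\vartheta$. By (E1), $\Omega(v)+\Omega(z)\geq\lambda/2-6\eps\geq\lambda/4$. Therefore $\lambda\sin^2\vartheta/16\leq2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fwd}]
Since $\rho_{\max}\geq\lambda$, the condition on $\delta$ implies $\Delta_*<1/12$, and hence $\eps\leq\lambda/12$. Put $\kappa=2+40L/\lambda$ and $\Delta_k=\|QP_{\cU_k}\|_{\rm op}$, so $\Delta_0=0$. We show by induction that, for $1\leq k\leq d$, the direction $u_k$ is accepted and
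\[
\Delta_k\leq4\kappa^{k-1}\sqrt{\eps/\lambda}.
\]

The space $\SX\cap\cU_{k-1}^\perp$ is nonzero. So (E1) gives $\Omega(u_k)\geq\lambda/4>\delta$, and $u_k$ is accepted. Write $v=Pu_k$, $w=Qu_k$ and $r=\|w\|$. Let $v'$ be the projection of $v$ onto $\SX\cap\cU_{k-1}^\perp$. This space is the orthogonal complement of $P\cU_{k-1}$ in $\SX$, so $v-v'=Pz$ for some $z\in\cU_{k-1}$. Since $u_k\perp z$,
\[
\|Pz\|^2=v^Tz=-w^Tz\leq r\Delta_{k-1}\|z\| .
\]
Also $\|z\|\leq2\|Pz\|$, because $\Delta_{k-1}\leq1/2$. Thus $\|v-v'\|\leq2r\Delta_{k-1}$.

By homogeneity and the maximality of $u_k$, we have $\Omega(v')\leq\|v'\|\,\Omega(u_k)\leq(1-r^2/2)\,\Omega(u_k)$. Now (E2) and (E3) give
\[
\Omega(u_k)\leq\big(1+\tfrac{r^2}4\big)\Big[\big(1-\tfrac{r^2}2\big)\Omega(u_k)+2Lr\Delta_{k-1}\Big]+\eps .
\]
Hence $\lambda r^2/16\leq\frac52Lr\Delta_{k-1}+\eps$, and so $r\leq40(L/\lambda)\Delta_{k-1}+4\sqrt{\eps/\lambda}$. It follows that
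\[
\Delta_k\leq\Delta_{k-1}+r\leq(\kappa-1)\Delta_{k-1}+4\sqrt{\eps/\lambda}\leq4\kappa^{k-1}\sqrt{\eps/\lambda},
\]
which completes the induction.

The spaces $\cU_d$ and $\SX$ have equal dimension, so $\Delta_m(\cU_d,\SX)=\Delta_d\leq\Delta_*$. Every unit vector $u\perp\cU_d$ therefore has $\|Pu\|\leq\Delta_*$. By (E1), $\Omega\leq2\rho_{\max}$ on the unit sphere. Then (E2) gives $\Omega(u)\leq\frac52\rho_{\max}\Delta_*+\eps\leq\delta$, so the algorithm returns $\cU_d$.
\end{proof}

\section{Proofs of Theorems \ref{thm:low1} and \ref{thm:low2}}\label{app:D}

\subsection{A Common Construction}

Let $\zeta\in\R^k$ be a symmetric random vector and let $X=\sigma\zeta$. Let $f(y)=\max(-1,\min(1,y))$. For a unit vector $\beta\in\R^k$ and $0\leq\theta\leq1/2$, draw a sign $B$ with
\[
\E[B\mid\zeta]=\theta f(T),\qquad T=\beta^T\zeta,
\]
and put $Y=(bB,0,\dots,0)^T$. With primes denoting independent copies, $\|Y-Y'\|=b(1-BB')$ and $\E B=0$. Consequently
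\begin{equation}\label{eq:model}
\rho_\beta(u)=-b\theta^2\,\E\big[|u^T(X-X')|f(T)f(T')\big]=2b\theta^2\int_\R\big(\E[f(T)\mathbf 1\{u^TX>y\}]\big)^2dy .
\end{equation}
Suppose $\Pr(T>1/2)\geq3/32$. For $u=\beta$ and $0\leq y\leq\sigma/2$, the expectation under the integral is then at least $3/64$. Hence
\begin{equation}\label{eq:signal}
\rho_\beta(\beta)\geq b\sigma\theta^2/500 .
\end{equation}

Let $k\geq2$ and $c_1=10^{-5}$. Suppose that $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
\eta\leq2c_1,\qquad\theta\eta\leq c_1\sqrt{k/N}.
\end{equation}
By a volume argument, the unit ball of $\R^{k-1}$ contains $M\geq16^{k-1}\geq4^k$ points $z$ at mutual distance at least $1/16$. Put $\beta_z=(\sqrt{1-\eta^2\|z\|^2},\eta z)$. The distances between these vectors lie in $[\eta/16,3\eta]$, and their angles lie in $[\eta/16,5\eta]$.

The Kullback--Leibler divergence between two signs with means $y,y'\in[-\frac12,\frac12]$ is at most $2(y-y')^2$. If $\zeta$ has a fixed law with identity covariance, the divergence between two of our samples is therefore at most $18N\theta^2\eta^2\leq18c_1^2k$. By Fano's inequality,
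\begin{equation}\label{eq:fano}
\text{every test among the }\beta_z\text{ has maximal error probability at least }2/3 .
\end{equation}
We use the usual reduction to testing. If the targets are at mutual distance at least $2h$, an estimate with error below $h$ identifies the true hypothesis.

\subsection{Proof of Theorem \ref{thm:low1}}

\begin{lemma}\label{lem:low}
Let $1\leq k\leq N$, $\sigma>0$ and $b\sigma k/N\leq r\leq b\sigma$. Let $\zeta$ be uniform on the sphere of radius $\sqrt k$ in $\R^k$. For every, possibly randomized, estimator $\widetilde\rho$, one of the distributions above has $\max_{\|u\|=1}\rho(u)\leq r$ and, with probability at least $1/3$,
\[
\sup_{\|u\|=1}|\widetilde\rho(u)-\rho(u)|\geq c\sqrt{rb\sigma k/N}.
\]
\end{lemma}

\begin{proof}
Take $\theta=\frac12\sqrt{r/(b\sigma)}$, which lies in $[\frac12\sqrt{k/N},\frac12]$. By \eqref{eq:model}, $\rho_\beta$ is $\sqrt2\,b\sigma\theta^2$-Lipschitz. In particular it is at most $r$ on the unit sphere.

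Let $k\geq2$ and $\eta=c_1\sqrt{k/N}/\theta$, so that \eqref{eq:eta} holds. Since $\E T^2=1$ and $\E T^4\leq3$, the Paley--Zygmund inequality and symmetry give $\Pr(T>1/2)\geq3/32$. So \eqref{eq:signal} applies.

By rotation invariance, $\rho_\beta(u)=g(\angle(u,\beta))$ for unit vectors $u$, where $g$ does not depend on $\beta$. Reflecting $\zeta$ in $\beta^\perp$ shows that $g(\pi/2)=0$. Let $\beta,\beta'$ be two of the hypotheses, let $\alpha\in[\eta/16,10^{-4}]$ be their angle, and let $n=\lfloor\pi/(2\alpha)\rfloor$. The Lipschitz bound and \eqref{eq:signal} give $g(n\alpha)\leq\sqrt2\,b\sigma\theta^2\alpha\leq g(0)/2$. Hence, for some $0\leq j<n$,
\[
g(j\alpha)-g((j+1)\alpha)\geq\frac{g(0)}{2n}\geq c\,b\sigma\theta^2\eta\geq c\sqrt{rb\sigma k/N}.
\]
The plane spanned by $\beta$ and $\beta'$ contains a unit vector at angle $j\alpha$ from $\beta$ and $(j+1)\alpha$ from $\beta'$. So $\rho_\beta$ and $\rho_{\beta'}$ are separated by this amount in the supremum norm, and \eqref{eq:fano} gives the claim.

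For $k=1$, formula \eqref{eq:model} gives $\rho(\pm1)=b\sigma\theta^2$. Compare the amplitudes $\theta$ and $\theta-1/(8\sqrt N)$. The two values of $\rho$ differ by at least $b\sigma\theta/(8\sqrt N)$. The divergence between the samples is at most $1/32$, so their total variation distance is at most $1/8$ by Pinsker's inequality. Every test therefore has maximal error probability at least $7/16$.
\end{proof}

For part (i), apply the lemma with $k=\min\{p,N,\lfloor(ab/r)^2\rfloor\}$ and $\sigma=a/\sqrt k$, and set the other coordinates of $X$ to zero. Then $\|X\|=a$ and $b\sigma k/N\leq\eps_\circ\leq r\leq b\sigma$. The resulting bound is
\[
c\sqrt{r\,ab\sqrt k/N}\geq c\min\big\{\sqrt{r\eps_\circ},\,ab/\sqrt N\big\}.
\]

For part (ii), we may assume $\eps'>0$. Let $k$ attain the maximum in its definition, and take $\sigma=\sigma_k$ and $r=\eps'$. Extend $\zeta$ to $\R^p$ by independent random signs, and let $X$ have coordinates $\sigma_j\zeta_j$ in an eigenbasis of $\Sigma$. Then $\operatorname{Cov}(X)=\Sigma$.

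For a unit vector $z\in\R^k$, let $u_z$ have coordinates $\sigma_kz_j/\sigma_j$ for $j\leq k$ and zero otherwise. Then $0<\|u_z\|\leq1$ and $u_z^TX=\sigma_k\sum_{j\leq k}z_j\zeta_j$. Extend $\widetilde\rho$ homogeneously and apply the lemma to $z\mapsto\widetilde\rho(u_z)$. With probability at least $1/3$, some $z$ has $|\widetilde\rho(u_z)-\rho(u_z)|\geq c\eps'$ and $\rho(u_z)\leq\eps'$. At $u=u_z/\|u_z\|$, the error is at least $c\eps'/\|u_z\|$, while $\sqrt{\rho(u)\eps'}+\eps'\leq2\eps'/\|u_z\|$. \qed

\subsection{Proof of Theorem \ref{thm:low2}}

Let $k=p\wedge N$, so that $k\geq\log N$ and $k\geq2$. Put
\[
\sigma=\frac a{5\sqrt k},\qquad\theta^2=\frac{500\lambda_0}{b\sigma},\qquad\eta=c_1\min\Big\{1,\frac{\sqrt{k/N}}\theta\Big\}.
\]
The hypothesis on $\lambda_0$ ensures $\theta\leq1/2$, and \eqref{eq:eta} holds. Under the hypothesis $\beta$, let $\zeta$ be a standard Gaussian vector in $\R^k$ conditioned on
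\[
|\beta^T\zeta|\leq3\sqrt k\qquad\text{and}\qquad\|\zeta-\beta\beta^T\zeta\|\leq3\sqrt k .
\]
Let $X=\sigma\zeta$, padded with zeros. Then $\|X\|\leq a$.

The component of $X$ orthogonal to $\beta$ is independent of $(\beta^TX,Y)$. Also $\operatorname{Cov}(u^TX,B)=(u^T\beta)\,\sigma\theta\,\E[Tf(T)]$, which is nonzero unless $u\perp\beta$. So Assumption \ref{as:ind} holds with $\SX=\operatorname{span}(\beta)$. The probability $\Pr(T>1/2)$ is at least the standard Gaussian measure of $(1/2,2]$, which exceeds $3/32$. By \eqref{eq:signal}, $\lambda\geq\lambda_0$.

The discarded event is contained in $\{\|\zeta\|>3\sqrt k\}$, which has Gaussian probability at most $e^{-2k}\leq N^{-2}$. Conditioning therefore changes the law of the whole sample by at most $1/N\leq1/4$ in total variation. Statement \eqref{eq:fano} applies to the unconditioned Gaussian model. So in the conditioned model, every test has maximal error probability at least $2/3-1/4>1/3$.

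Finally, the lines $\operatorname{span}(\beta_z)$ are at mutual $\Delta_m$-distance at least $\sin(\eta/16)\geq\eta/32$. Since $k/(N\theta^2)=\eps_\circ/(2500\lambda_0)$, we have $\eta\geq c\min\{1,\sqrt{\eps_\circ/\lambda_0}\}$. \qed

\begin{thebibliography}{99}\small

\bibitem{Boe} M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of $U$-statistics. \textit{Ann. Statist.} 36, 2008.

\bibitem{DT} B. Debes and T. Tuytelaars. Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222, 2026.

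\bibitem{HTL} D. Huang, S. Tian and Q. Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340, 2023.

\bibitem{HS} X. Huo and G. J. Sz\'ekely. Fast computing for distance covariance. \textit{Technometrics} 58, 2016.

\bibitem{LLHL} Q. Lin, X. Li, D. Huang and J. S. Liu. On the optimality of sliced inverse regression in high dimensions. \textit{Ann. Statist.} 49, 2021.

\bibitem{Lyo} R. Lyons. Distance covariance in metric spaces. \textit{Ann. Probab.} 41, 2013.

\bibitem{MP} A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. \textit{Conference on Learning Theory}, 2019.

\bibitem{NH} Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

\bibitem{NYKH} Y. Ni, C. Yu, A. Ko and X. Huo. Sequential and simultaneous distance-based dimension reduction. arXiv:1903.00037.

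\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.} 22, 1994.

\bibitem{SY13} W. Sheng and X. Yin. Direction estimation in single-index models via distance covariance. \textit{J. Multivariate Anal.} 122, 2013.

\bibitem{SY16} W. Sheng and X. Yin. Sufficient dimension reduction via distance covariance. \textit{J. Comput. Graph. Statist.} 25, 2016.

\bibitem{SFG} B. K. Sriperumbudur, K. Fukumizu, A. Gretton, G. R. G. Lanckriet and B. Sch\"olkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. \textit{Advances in Neural Information Processing Systems} 22, 2009.

\bibitem{SRB} G. J. Sz\'ekely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. \textit{Ann. Statist.} 35, 2007.

\bibitem{Tal} M. Talagrand. \textit{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

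\bibitem{Tsy} A. B. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
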